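\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\la}{\hat\lambda_{\mathrm{adapt}}}
\newcommand{\lb}{\hat\lambda_{\mathrm{bayes}}}

\title{A Short Proof of the Oracle Rate for High Probability\\ Lower Bounds on the Total Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that separates two samples also certifies a lower bound on the total variation distance between their distributions. N\"af, Michel and Meinshausen constructed such a bound that needs no choice of classification cutoff. Their main result is that it has the same rate as an oracle who knows the best cutoff. We give a short proof for the same estimator, for every projection and every target fraction of the distance. One inequality between the rates follows from a pathwise bound and Markov's inequality. The other follows from the confidence level and one Hellinger integral. The original argument passes through a stronger claim, that the two procedures succeed along exactly the same sequences of alternatives. We show that this claim holds for distances of order $N^\gamma$ with $\gamma>-1/2$ and fails in both directions for every $\gamma\in(-1,-1/2]$. We replace it with a statement that is valid for all sequences and involves logarithmic factors.
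\end{abstract}

\noindent\emph{Keywords:} total variation, lower confidence bound, higher criticism, adaptation

\section{Introduction}

Rejecting the equality of two distributions $P$ and $Q$ says little about how far apart they are. A more informative summary is a lower confidence bound on
\[
\lambda=\TV(P,Q)=\sup_A|P(A)-Q(A)|,
\]
that is, a statistic $\hat\lambda$ with $\Prob(\hat\lambda>\lambda)\le\alpha$. N\"af, Michel and Meinshausen \cite{NMM} call this a high-probability lower bound (HPLB). They build HPLBs from a projection $\rho:\mathcal X\to[0,1]$, typically the score of a classifier. Each cutoff $t$ gives a set $\{\rho\le t\}$, and the difference between its probabilities under $P$ and $Q$ is at most $\lambda$.

The cutoff with the largest difference need not be the most useful one, since another cutoff may come with much less noise. The main result of \cite{NMM} is that an adaptive estimator $\la$, which examines all cutoffs at once, has the rate of the best cutoff. The purpose of this paper is to prove that result simply.

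\subsection{Toy motivating example}

On three points let
\[
P=(\delta,\tfrac12,\tfrac12-\delta),\qquad Q=(0,\tfrac12-\delta,\tfrac12+\delta),
\]
so that $\lambda=2\delta$. This is a variant of \cite[Example 3]{NMM}. With $N$ observations, the set $\{1,2\}$ shows the full difference $2\delta$ against noise of order $N^{-1/2}$. The set $\{1\}$ shows only $\delta$, but against noise of order $(\delta/N)^{1/2}$. To certify a third of $\lambda$, one should use $\{1\}$, and $N\gg\delta^{-1}$ suffices. To certify two thirds, one must use $\{1,2\}$, and $N\gg\delta^{-2}$ is needed.

In both cases the answer is $N\gg\kappa^{-2}$, where $\kappa$ is the best ratio of excess over the target to noise per observation. Our proof compares both the oracle and $\la$ with this number.

\subsection{Contribution and relation to other work}

The argument in \cite{NMM}, the only earlier one we know of, replaces the bounding function of $\la$ by a limiting version and controls ratios of random centered quantities. It relies on six technical lemmas. We use none of them. Our contributions are the following.

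\begin{itemize}
\item[] \textbf{A short proof of the oracle rate:} We show that $\la$ is an asymptotic HPLB and that its rate equals the oracle rate in every model (Theorem~\ref{thm:main}). Its power is obtained from Markov's inequality, with no expansion of the bounding function and no distinction between Gaussian and Poisson regimes. We also recover the result for the cutoff $1/2$ and treat estimated projections.

\item[] \textbf{A correction:} In \cite{NMM}, the equality of rates (Corollary 2) is deduced from the assertion that $\la$ and the oracle succeed along the same sequences (Proposition 10). We prove that assertion for $\lambda\asymp N^\gamma$ with $\gamma>-1/2$. We do not prove it for $\gamma\le-1/2$, because there both of its implications are false (Proposition~\ref{prop:sharp}). Proposition~\ref{prop:power} takes its place. The counterexamples play no part in the proof of Theorem~\ref{thm:main}.
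\end{itemize}

The tools have a history. Our level argument is a compressed form of the witness construction of \cite{NMM}. We apply it under a weaker hypothesis, using the observation of \cite[Proposition 2.5]{ABCM} that a bound on the one-sided Kolmogorov distance is a stochastic order between trimmed laws. Inverting a weighted band to bound a proportion appears in \cite{MR}, and proving power by a moment bound at one threshold is standard for higher criticism \cite{DJ,CW}. Our converse uses the two-point method of Le Cam \cite{LeCam}, which \cite{Inouzhe} has recently applied to total variation bounds in the study of a different, kernel-based estimator. Its logarithmic factor is closely related to the fact that one likelihood-ratio threshold preserves the Hellinger distance up to a logarithm \cite{BNOP,PJL}. An iterated logarithm as the price of adaptation, proved by mixing over scales, is familiar from \cite{Spokoiny}. Apart from textbook facts, the proof of Theorem~\ref{thm:main} cites only the null calibration \cite{FG} through which $\la$ is defined.

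Section~\ref{sec:meth} introduces the estimators and their basic properties. Section~\ref{sec:guar} states the guarantees. Appendix~\ref{app:band} records the calibration, and Appendix~\ref{app:proofs} contains the proofs.

\section{Theory and methodology}\label{sec:meth}

\textbf{Setup and notation:} A \emph{problem} is a triple $\theta=(P,Q,\rho)$ with $\rho:\mathcal X\to[0,1]$ measurable. We observe independent iid samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$. Here $m\le n$, $N=m+n$, and $m/N$ has a positive limit. Let $F,G$ be the distribution functions of the scores $\rho(X_i),\rho(Y_j)$, and let $\hat F,\hat G$ be their empirical versions. Put $D=F-G$ and $\hat D=\hat F-\hat G$. Then $D\le\lambda$. If $f,g$ are densities of $P,Q$, the projection $\rho^*=g/(f+g)$ gives $D(1/2)=\lambda$.

The problem may change with $N$, subject to $\limsup\lambda<1$, and we mostly suppress the index $N$. We fix $\alpha\in(0,1/2]$, so that the standard normal quantile $q_{1-\alpha}$ is nonnegative; the proofs in \cite{NMM} also require this. An \emph{asymptotic HPLB} satisfies $\limsup\Prob(\hat\lambda>\lambda)\le\alpha$. Fix $\varepsilon\in(0,1]$. An estimator \emph{succeeds} along a sequence of problems if
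\begin{equation}\label{eq:C}
\Prob(\hat\lambda>\ell)\to1,\qquad\text{where }\ell=(1-\varepsilon)\lambda.\tag{$\mathcal C_\varepsilon$}
\end{equation}

\begin{definition}\label{def:rate}
A \emph{model} is an arbitrary set $\mathcal M$ of problems. An estimator \emph{succeeds at} $\gamma\in(-1,0)$ if it succeeds along every sequence in $\mathcal M$ with $\lambda\asymp N^\gamma$. Its \emph{rate} $\underline\gamma(\varepsilon)$ is the least $\gamma_0\in[-1,0]$ such that it succeeds at every $\gamma\in(\gamma_0,0)$.
\end{definition}

This is \cite[Definition 2]{NMM} with the set of alternatives made explicit. Our general results use $\lambda$ only through $D\le\lambda$, so they also hold with $\sup_tD(t)$ in the role of $\lambda$.

\subsection{Oracle rate}

For a cutoff $t$ define
\[
\hat\lambda(t)=\hat D(t)-q_{1-\alpha}\sigma(t),\qquad \sigma^2=\frac{F(1-F)}m+\frac{G(1-G)}n .
\]
The \emph{oracle} succeeds along a sequence of problems if $\hat\lambda(t_N)$ does for some nonrandom cutoffs $t_N$. Definition~\ref{def:rate} then gives its rate $\underline\gamma^{\mathrm{oracle}}(\varepsilon)$. With the convention $0/0=0$, set
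\[
\kappa=\kappa(\theta)=\sup_t\frac{(D(t)-\ell)_+}{\tau(t)},\qquad \tau^2=F(1-F)+G(1-G).
\]
The number $\kappa$ depends on the problem but not on the sample size. Clearly $\tau^2/n\le\sigma^2\le\tau^2/m$. Moreover, $\mu=\min(F,1-G)$ satisfies $\tau^2\ge\mu(1-F)+\mu G=\mu(1-D)$, and so
\begin{equation}\label{eq:mu}
D\le\mu\le\frac{\tau^2}{1-\lambda}.
\end{equation}
In particular, $\kappa$ is finite.

\begin{proposition}\label{prop:oracle}
The estimator $\hat\lambda(t_N)$ succeeds if and only if
\[
S_N:=\frac{(D(t_N)-\ell)_+}{\sigma(t_N)}\to\infty .
\]
The same holds if the estimator uses the plug-in value $\hat\sigma$, computed from $\hat F$ and $\hat G$. Consequently, the oracle succeeds if and only if $N\kappa^2\to\infty$.
\end{proposition}

The conditions of \cite[Propositions 9 and 10]{NMM} require $\liminf D(t_N)/\lambda\ge1-\varepsilon$, together with $\lambda/\sigma(t_N)\to\infty$ if the inequality is strict and $S_N\to\infty$ if it is not. Since $D\le\lambda$, they say exactly that $S_N\to\infty$. Thus Proposition~\ref{prop:oracle} contains \cite[Proposition 9]{NMM}.

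\subsection{Binary classification bound}

The bound for the usual cutoff is $\lb=\hat D(1/2)-q_{1-\alpha}\hat\sigma(1/2)$. By Proposition~\ref{prop:oracle} it succeeds precisely when $\hat\lambda(1/2)$ does. It therefore has the oracle rate precisely when the constant cutoff $1/2$ has that rate. For $\rho=\rho^*$ the criterion for success is $\lambda/\sigma(1/2)\to\infty$, whatever the value of $\varepsilon$, as in \cite[Corollary 1]{NMM}.

\subsection{Adaptive binary classification bound}

Sort the $N$ scores, and let $V_z$ be the number of $X$-scores among the first $z$. Ties are broken by independent uniform variables attached to the observations. The order of the labels is then uniformly random when $F=G$, as is presupposed in \cite{NMM}. In that case $V_z$ has mean $zm/N$ and standard deviation
\[
w(z,m,n)=\sqrt{\frac{mn}{(m+n)^2}\,\frac{z(m+n-z)}{m+n-1}} .
\]

For a candidate $\tilde\lambda\in[0,1]$, let $a$ and $b$ be the $(1-\alpha/3)$-quantiles of the binomial laws with success probability $\tilde\lambda$ and with $m$ and $n$ trials. Chebyshev's inequality gives
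\begin{equation}\label{eq:quant}
\max\Big(\frac am,\frac bn\Big)\le\tilde\lambda+\sqrt{\frac{3\tilde\lambda}{\alpha m}} .
\end{equation}
Write $m'=m-a$, $n'=n-b$ and $N'=m'+n'$. The bounding function of \cite{NMM} is
\[
\mathcal Q(z,\tilde\lambda)=
\begin{cases}
z,& z\le a,\\
a+(z-a)\,m'/N'+\beta_{m'}\,w(z-a,m',n'),& a<z<N-b,\\
m,& z\ge N-b.
\end{cases}
\]
The critical values $\beta_k$ are given in Appendix~\ref{app:band}. They satisfy
\[
\bar\beta:=\max(1,\beta_0,\dots,\beta_m)=\sqrt{2\log\log N}+o(1).
\]
Call $\tilde\lambda$ \emph{accepted} if $V_z\le\mathcal Q(z,\tilde\lambda)$ for $1\le z<N$. The value $1$ is always accepted, and $\la$ is the infimum of the accepted values.

We need two properties of this estimator. The first is that it is a lower confidence bound for $\sup_tD(t)$, and not only for $\lambda$.

\begin{proposition}\label{prop:level}
Let $F_N,G_N$ be any distribution functions of the scores with $F_N\le G_N+\ell_N$, where $\ell_N\ge0$ and $\limsup\ell_N<1$. Then $\limsup\Prob(\la>\ell_N)\le\alpha$.
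\end{proposition}

The second is that, on every sample, it is nearly as large as $\hat D(t)$ for every $t$.

\begin{lemma}\label{lem:path}
Let $t$ be any cutoff, and let $z$ be the number of scores not exceeding $t$. If $\la\le\ell$, then
\[
\hat D(t)\le\ell+\sqrt{\frac{3\ell}{\alpha m}}+\frac{\bar\beta}m\sqrt{\min(z,N-z)} .
\]
\end{lemma}

\section{Theoretical guarantees}\label{sec:guar}

We first treat nonrandom projections and then condition on training data.

\subsection{Using $\rho^*$ or any other nonrandom projection}

Lemma~\ref{lem:path} gives a sufficient condition for success, and Proposition~\ref{prop:level} gives a necessary one.

\begin{proposition}\label{prop:power}
Along any sequence of problems:
\begin{itemize}
\item[(a)] if $N\kappa^2/\log\log N\to\infty$, then $\la$ succeeds;
\item[(b)] if $\la$ succeeds, then $\liminf N\kappa^2\log N>0$.
\end{itemize}
\end{proposition}

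Hence whatever the oracle certifies with $N$ observations, $\la$ certifies with $\lceil N\log\log N\rceil$. In the other direction, $\lceil N\log^2N\rceil$ observations suffice. Such factors do not change exponents, and we obtain the main result of \cite{NMM}.

\begin{theorem}\label{thm:main}
The estimator $\la$ is an asymptotic HPLB. In every model and for every $\varepsilon\in(0,1]$,
\[
\underline\gamma^{\mathrm{adapt}}(\varepsilon)=\underline\gamma^{\mathrm{oracle}}(\varepsilon).
\]
Both procedures succeed at every exponent above this value, and neither succeeds at any exponent below it.
\end{theorem}

In the toy example with $\rho=\rho^*$, the common rate is $-1$ for $\varepsilon>1/2$ and $-1/2$ otherwise. In Example 1 of \cite{NMM} one has $\kappa^2\asymp\lambda^2$, and in Examples 2 and 3 one has $\kappa^2\asymp\lambda$. This gives the rates $-1/2$, $-1$ and $-1$ found there.

Proposition 10 of \cite{NMM} asserts that, for $\rho=\rho^*$, $\la$ succeeds if and only if $N\kappa^2\to\infty$. The next result determines the exponents for which this is correct.

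\begin{proposition}\label{prop:sharp}
Let $\rho=\rho^*$ and $\varepsilon\in(0,1]$. If $-1/2<\gamma<0$, both procedures succeed along every sequence with $\lambda\asymp N^\gamma$. If $-1<\gamma\le-1/2$, there are two sequences with $m=n$ and $\lambda\asymp N^\gamma$ such that:
\begin{itemize}
\item[(a)] along the first, $N\kappa^2\asymp\log\log N$, the oracle succeeds and $\la$ does not;
\item[(b)] along the second, $N\kappa^2\asymp1$, $\la$ succeeds and the oracle does not.
\end{itemize}
\end{proposition}

Part (a) shows that the factor $\log\log N$ in Proposition~\ref{prop:power} is sharp. It also shows why rates must refer to a model, as in Definition~\ref{def:rate}. Suppose one could instead prescribe a separate problem for each pair $(N,\gamma)$, to be used at that sample size only. Then the sequences in (a) would give the oracle the rate $-1$ and $\la$ the rate $-1/2$.

\subsection{Estimated $\rho$}

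Now let $\hat\rho$ be fitted on independent training data, and let $N$ be the size of the test sample. A problem specifies $P$, $Q$ and the law of $\hat\rho$. The quantities $F$, $G$ and $\kappa$ are defined conditionally on the training data, on which the oracle's cutoff may also depend.

\begin{corollary}\label{cor:est}
In this setting the oracle succeeds if and only if $N\kappa^2\to\infty$ in probability. The estimator $\la$ succeeds if $N\kappa^2/\log\log N\to\infty$ in probability, and only if $(N\kappa^2\log N)^{-1}=O_{\Prob}(1)$. Theorem~\ref{thm:main} remains valid.
\end{corollary}

The exact equivalence stated for estimated projections in \cite[Section 3.2]{NMM} includes the case $\hat\rho=\rho^*$, so it needs the same correction as Proposition 10 there. Consistency is unaffected. Indeed, let $\lambda\in(0,1)$ be fixed and suppose $\sup_tD(t)\to\lambda$ in probability. Then $\kappa\ge\varepsilon\lambda/2$ with probability tending to one, so $\la$ succeeds for every $\varepsilon$.

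\section{Discussion}

The oracle and the adaptive bound are both governed by $N\kappa^2$. They can disagree only when this quantity lies between the orders $1/\log N$ and $\log\log N$, which is why their rates coincide. The upper end of this window is sharp. We do not claim that the lower end is, although Proposition~\ref{prop:sharp}(b) shows that $N\kappa^2\to\infty$ is not necessary for the adaptive bound to succeed.

\appendix

\section{Analytical bounding function}\label{app:band}

With $x=-\log(-\log(1-\alpha/3))$, the critical values defining $\la$ are
\[
\beta_k=\sqrt{2\log\log k}+\frac{\log\log\log k-\log\pi+2x}{2\sqrt{2\log\log k}} .
\]
For $k\le2$, where the formula is undefined, any fixed values may be used. The formula comes from the null limit theorem for the two-sample higher criticism statistic \cite{FG}, which we use in the following form. Let $\tilde V$ be the counting function of a uniformly random arrangement of $m'$ labels $X$ and $n'$ labels $Y$. If $m',n'\to\infty$ with $m'\asymp n'$, then
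\begin{equation}\label{eq:band}
\limsup\Prob\Big(\tilde V_z>\frac{zm'}{m'+n'}+\beta_{m'}w(z,m',n')\ \text{ for some }1\le z<m'+n'\Big)\le\frac\alpha3 .
\end{equation}
The exact constants do not matter for Theorem~\ref{thm:main}. Its proof applies to any critical values that satisfy \eqref{eq:band} and $\bar\beta=N^{o(1)}$.

\section{Proofs}\label{app:proofs}

Sections~\ref{app:two} and~\ref{app:three} contain the whole proof of Theorem~\ref{thm:main}. Section~\ref{app:counter} serves only to prove Proposition~\ref{prop:sharp}. The letters $c,C$ denote positive constants that do not depend on $N$ or on the cutoff.

\subsection{Proofs for Section~\ref{sec:meth}}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
All functions are evaluated at $t_N$. If the estimator is at most $\ell$, then $D-\ell\le|\hat D-D|+q_{1-\alpha}\sigma$, or the same holds with $\hat\sigma$. Since $\E\hat\sigma^2\le\sigma^2$, the right side has mean at most $(1+q_{1-\alpha})\sigma$. By Markov's inequality, the probability of failure is at most $(1+q_{1-\alpha})/S_N$.

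Conversely, suppose $S_N\le C$ along a subsequence, on which we may assume that $N\sigma$ has a limit in $[0,\infty]$. Both estimators are at most $\hat D$, so it suffices to bound $\Prob(\hat D\le\ell)$ away from zero. If $N\sigma\to\infty$, the summands of $\hat D$ are uniformly $o(\sigma)$, and Lindeberg's theorem gives
\[
\Prob(\hat D\le\ell)\ge\Prob(\hat D-D\le-C\sigma)\to\Phi(-C)>0 .
\]
Otherwise $\tau^2=O(1/N)$, so each of $F,G$ is within $O(1/N)$ of an endpoint of $[0,1]$. With probability at least $(1-O(1/N))^N\ge c$, both $\hat F$ and $\hat G$ equal those endpoints. Then $\hat D\le0$, since $\limsup\lambda<1$ excludes the pair of endpoints $(1,0)$.

The last assertion follows from $\sigma\asymp\tau/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Drop the index $N$, and let $a,b$ be the quantiles for $\tilde\lambda=\ell$. Represent the scores as $F^{-1}(U_i)$ and $G^{-1}(U'_j)$ with independent uniform variables. Call $X_i$ a witness if $U_i\le\ell$, and $Y_j$ a witness if $U'_j>1-\ell$. With probability at least $1-2\alpha/3$, the two samples contain at most $a$ and $b$ witnesses. Condition on any such sets of witnesses.

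Keep the first $m'$ non-witnesses among the $X_i$ and the first $n'$ among the $Y_j$. Move the other $X$-scores to $-\infty$ and the other $Y$-scores to $+\infty$. Replace each kept $X$-score by $G^{-1}(U_i-\ell)$, which is at most $F^{-1}(U_i)$ because $F\le G+\ell$. We have only lowered $X$-scores and raised $Y$-scores, so no $V_z$ has decreased.

The kept scores are now iid, each being $G^{-1}$ of a uniform variable on $(0,1-\ell)$. The new counting function therefore equals $z$ for $z\le a$, equals $m$ for $z\ge N-b$, and equals $a+\tilde V_{z-a}$ in between, with $\tilde V$ as in \eqref{eq:band}. By \eqref{eq:quant}, $m'\asymp n'\asymp N$. So it exceeds $\mathcal Q(\cdot,\ell)$ somewhere with conditional probability at most $\alpha/3+o(1)$. Hence $\ell$ is accepted with probability at least $1-\alpha-o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
However ties are broken, $V_z=m\hat F(t)$ and $z-V_z=n\hat G(t)$. Let $\tilde\lambda$ be accepted. If $z\le a$, then $\hat D\le\hat F\le a/m$. If $z\ge N-b$, then $\hat D\le1-\hat G\le b/n$. Otherwise write $z=a+rm'+rn'$ with $0<r<1$, and put $w=w(z-a,m',n')$. Acceptance gives
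\[
m\hat F\le a+rm'+\bar\beta w,\qquad\text{and hence}\qquad n\hat G\ge rn'-\bar\beta w .
\]
Dividing and subtracting, we get
\[
\hat D\le(1-r)\frac am+r\frac bn+\frac{2\bar\beta w}m .
\]
Both $z-a$ and $N-b-z$ are at most $N'-1$, so $w^2\le\frac14\min(z,N-z)$. By \eqref{eq:quant}, the asserted inequality holds in all three cases with $\tilde\lambda$ in place of $\ell$. Its right side is continuous and increasing in $\tilde\lambda$, and we finish by letting $\tilde\lambda$ approach $\la\le\ell$ through accepted values.
\end{proof}

\subsection{Proofs for Section~\ref{sec:guar}}\label{app:three}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
(a) Fix $t$ with $D(t)>\ell$, and let $z$ be as in Lemma~\ref{lem:path}. As $F\ge G$ at $t$, we have $\E z\le NF$ and $\E(N-z)\le N(1-G)$. Thus $\E\min(z,N-z)\le N\mu$. Lemma~\ref{lem:path}, Markov's inequality and \eqref{eq:mu} give
\[
(D-\ell)\,\Prob(\la\le\ell)\le\E|\hat D-D|+\sqrt{\frac{3\ell}{\alpha m}}+\frac{\bar\beta}m\sqrt{N\mu}\le\frac{C\bar\beta\,\tau}{\sqrt N}.
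\]
Dividing by $\tau$ and taking the supremum over $t$ yields
\begin{equation}\label{eq:markov}
\Prob(\la\le\ell)\le\frac{C\bar\beta}{\kappa\sqrt N},
\end{equation}
which proves (a).

(b) Suppose $N\kappa^2\log N\to0$ along a subsequence. We perturb $(F,G)$ undetectably into a pair covered by Proposition~\ref{prop:level}. Put $h=\max(\kappa,1/N)$ and
\[
\phi(u)=\big(u-h\sqrt{u(1-u)}\big)_+,\qquad F_0=\phi(F),\qquad G_0=1-\phi(1-G).
\]
The function $\phi$ is continuous, convex and nonnegative, with $\phi(0)=0$ and $\phi(1)=1$. So it is an absolutely continuous distribution function on $[0,1]$. We have $F_0\le G_0+\ell$. This is trivial where $F_0=0$ or $G_0=1$, and elsewhere
\[
F_0-G_0=D-h\sqrt{F(1-F)}-h\sqrt{G(1-G)}\le D-\kappa\tau\le\ell .
\]

Next, $|\phi'(u)-1|\le h/\sqrt{u(1-u)}$ almost everywhere. Where $\phi>0$ this follows by differentiation, and where $\phi=0$ it holds because $u\le h^2$. Since $(1-\sqrt y)^2\le\min(|1-y|,|1-y|^2)$,
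\[
H^2:=\int_0^1\big(1-\sqrt{\phi'}\big)^2\,du\le2\int_0^{h^2}h\sqrt{\frac2u}\,du+2\int_{h^2}^{1/2}\frac{2h^2}u\,du\le Ch^2\log N=o(1/N).
\]
Total variation is at most the Hellinger distance, whose square is subadditive over products. So the laws of $N$ independent draws from $\phi$ and from the uniform distribution differ in total variation by at most $\sqrt{NH^2}\to0$.

The variables $F^{-1}(W)$ and $G^{-1}(1-W)$ have distribution functions $F,G$ if $W$ is uniform, and $F_0,G_0$ if $W\sim\phi$. Therefore, along the subsequence,
\[
\Prob_{F,G}(\la>\ell)\le\Prob_{F_0,G_0}(\la>\ell)+o(1)\le\alpha+o(1)
\]
by Proposition~\ref{prop:level}, and $\la$ does not succeed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The level is Proposition~\ref{prop:level} with $\ell_N=\lambda$. For the rest, it suffices to show that if either procedure succeeds at $\gamma'$, then both succeed at every $\gamma\in(\gamma',0)$.

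Let $(\theta_N)$ be a sequence in the model with $\lambda(\theta_N)\asymp N^\gamma$, and put $\nu=\gamma'/\gamma>1$. For each integer $M\ge 2$, let $\theta'_M$ minimize $\kappa$ among the $\theta_N$ with $M^\nu\le N<(M+1)^\nu$. Then $\lambda(\theta'_M)\asymp M^{\gamma'}$, so one of the procedures succeeds along $(\theta'_M)$ with sample size $M$. By Proposition~\ref{prop:oracle} or~\ref{prop:power}(b), $\kappa(\theta'_M)^2\ge c/(M\log M)$ for large $M$. Hence
\[
N\kappa(\theta_N)^2\ge\frac{cN^{1-1/\nu}}{\log N}
\]
for large $N$. By Propositions~\ref{prop:oracle} and~\ref{prop:power}(a), both procedures succeed along $(\theta_N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Condition on the training data. The preceding bounds hold along arbitrary sequences and subsequences of projections, so they are uniform in the projection. The level follows by integration. The sufficient conditions follow by bounded convergence from \eqref{eq:markov} and the Markov bound in the proof of Proposition~\ref{prop:oracle}. For the latter, use the first cutoff in an enumeration of the rationals in $[0,1]$ that attains at least $\kappa/2$; one exists by right-continuity.

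For necessity, let $E_N=\{N\kappa^2\le C\}$ for the oracle, with any fixed $C$. For $\la$, let $E_N=\{N\kappa^2\log N\le\eta_N\}$, with any $\eta_N\to0$. The proofs above bound the conditional probability of failure away from zero on $E_N$ for large $N$. Success thus forces $\Prob(E_N)\to0$, which gives the stated conditions. Finally, repeat the proof of Theorem~\ref{thm:main} with $\theta'_M$ chosen to maximize $\Prob(\kappa^2\le1/(M\log^2M))$ in its block.
\end{proof}

\subsection{Counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $\rho=\rho^*$, the cutoff $1/2$ gives $\kappa\ge\varepsilon\lambda$. The case $\gamma>-1/2$ therefore follows from Propositions~\ref{prop:oracle} and~\ref{prop:power}(a).

Let $\gamma\le-1/2$, $m=n$, and let $N$ be large. We place a moderate signal at one of many scales for (a), and a weak signal at all of them for (b).

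\emph{Construction.} Put
\[
L=\log N,\qquad K=\Big\lfloor\frac{(1+\gamma)L}{4\log L}\Big\rfloor,\qquad p_k=\tfrac12N^{2\gamma+1}L^{-2k}\quad(0\le k\le K+1).
\]
Then $p_0\le1/2$ and $L^{2K}\le N^{(1+\gamma)/2}$. So $N^\gamma/p_k$ and $1/(mp_k)$ are $O(N^{-c})$ uniformly in $k$. On $[0,1]$ define the mean-zero functions
\[
\psi_0=\frac{\Ind_{[0,p_0]}-p_0}{2\sqrt{p_0}},\qquad
\psi_k=\frac{\Ind_{[0,p_k]}-(p_k/p_0)\Ind_{[0,p_0]}}{\sqrt{p_k}}\quad(1\le k\le K).
\]
They satisfy $\int\psi_0^2\le1/4$, $\int\psi_0\psi_k=0$ and $0\le\int\psi_j\psi_k\le L^{-|j-k|}$ for $j,k\ge1$. For $s\in[0,\sqrt{\log L}\,]^K$ let
\[
f_s=1+m^{-1/2}\Big(\psi_0+\sum_{k=1}^Ks_k\psi_k\Big).
\]
On $[0,p_0]$ we have $\psi_0\ge1/(4\sqrt{p_0})$ and $\psi_k\ge-L^{-k}/\sqrt{p_0}$. Thus $f_s$ is a nonincreasing density that exceeds $1$ exactly on $[0,p_0]$. Its total variation distance from the uniform density is $d=\frac12(1-p_0)\sqrt{p_0/m}\asymp N^\gamma$, whatever $s$ is. With $dx$ denoting Lebesgue measure on $[0,1]$, set
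\[
\ell=\frac{(1-\varepsilon)d}{\varepsilon+(1-\varepsilon)d},\qquad
P_s=\ell\delta_{-1}+(1-\ell)f_s\,dx,\qquad Q=\ell\delta_2+(1-\ell)\,dx .
\]
Then $\lambda=\ell+(1-\ell)d\asymp N^\gamma$ and $\ell=(1-\varepsilon)\lambda$, as the notation requires.

Let $I_j=[-1,p_j]$. Both $P_s(I_j)$ and $Q(I_j)$ equal $p_j(1+O(N^{-c}))$. We have $0\le\int_0^{p_j}\psi_k\le\sqrt{p_j}L^{-|j-k|}$, and $\int_0^{p_j}\psi_j=\sqrt{p_j}(1-L^{-2j})$ for $1\le j\le K$. With $s_{K+1}=0$, it follows that uniformly in $1\le j\le K+1$,
\begin{equation}\label{eq:signal}
P_s(I_j)-Q(I_j)=\ell+(s_j+o(1))\sqrt{p_j/m}.
\end{equation}
For $j=0$ the difference is $\lambda=\ell+O(\sqrt{p_0/m})$.

The projection $\rho^*$ is nondecreasing in $x$. Its sublevel sets with $D>\ell$ are $I_0$ and the $I_j$ with $s_j>0$. Hence
\begin{equation}\label{eq:kappa}
N\kappa^2\asymp\max_js_j^2\qquad\text{whenever }\max_js_j\ge1 .
\end{equation}
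On each level set of $\rho^*$ in $[0,1]$ both laws are conditionally uniform, and each atom carries only one label. So sorting by $x$ gives the same law of labels as sorting by $\rho^*$ with random tie-breaking. Consequently $\la$ has the law of $T$, the adaptive estimator for the fixed projection $x\mapsto(x+1)/3$. The statistic $T$ does not depend on $s$.

\emph{Part (a).} Let $\Prob_k$ be the law of the data when $s_k^2=\frac12\log L$ and the other coordinates of $s$ vanish. Let $\Prob_0$ be the law with $f_s$ replaced by $1$, and put $\Lambda_k=d\Prob_k/d\Prob_0$. By Proposition~\ref{prop:level}, $\Prob_0(T>\ell)\le\frac12+o(1)$. The bounds on the inner products give
\[
\E_0\Lambda_j\Lambda_k\le\exp\big(\tfrac14+\tfrac12L^{-|j-k|}\log L\big).
\]
Thus $\bar\Lambda=K^{-1}\sum_{k=1}^K\Lambda_k$ satisfies
\[
\E_0\bar\Lambda^2\le e^{1/4}\big(\sqrt L/K+e^{(\log L)/(2L)}\big)\to e^{1/4}.
\]
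By the Cauchy--Schwarz inequality,
\[
\min_{1\le k\le K}\Prob_k(T>\ell)\le\E_0\big[\bar\Lambda\,\Ind\{T>\ell\}\big]\le\sqrt{e^{1/4}/2}+o(1)<0.81 .
\]
Choose a minimizing $k$ for each $N$. Then $\la$ does not succeed. By \eqref{eq:kappa}, $N\kappa^2\asymp\log\log N$, so the oracle does.

\emph{Part (b).} Take $s=(1,\dots,1)$. By \eqref{eq:kappa}, $N\kappa^2\asymp1$, so the oracle does not succeed. Let $A_k$ and $B_k$ count the $X_i$ and the $Y_j$ in $I_k$. With probability tending to one,
\begin{equation}\label{eq:good}
A_k+B_k\le2mp_k(1+1/L),\qquad A_{k+1}-B_{k+1}\ge m\ell-L^{-1/4}\sqrt{mp_k}\qquad(1\le k\le K).
\end{equation}
Indeed, $\Var(A_k\pm B_k)\le3mp_k$ and $\E(A_k-B_k)\ge m\ell$ for all $k\le K+1$. By Chebyshev's inequality each condition fails with probability $O(L^{-3/2})$, and $K\le L$.

If $\la\le\ell$, Lemma~\ref{lem:path} gives
\[
A_k-B_k\le m\ell+\sqrt{3m\ell/\alpha}+\bar\beta\sqrt{A_k+B_k}\qquad(1\le k\le K).
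\]
Together with \eqref{eq:good}, this implies
\[
\Delta_k:=(A_k-A_{k+1})-(B_k-B_{k+1})\le(\bar\beta+o(1))\sqrt{2mp_k}.
\]
By \eqref{eq:signal}, $\E\Delta_k=(1+o(1))\sqrt{mp_k}$. Also $\Var\Delta_k=2mp_k(1+O(L^{-2}))$. So the standardized variables $Z_k=(\Delta_k-\E\Delta_k)/\sqrt{\Var\Delta_k}$ all satisfy
\[
Z_k\le\bar\beta-2^{-1/2}+o(1)\le y:=\sqrt{2\log L}-\tfrac12 .
\]

It remains to show that this event has vanishing probability. The Berry--Esseen theorem and the Gaussian tail bound give
\[
\Prob(Z_k>y)\ge1-\Phi(y)-O(N^{-c})\ge\xi:=\frac{c\,e^{\sqrt{(\log L)/2}}}{L\sqrt{\log L}},
\]
and $K\xi\to\infty$. Multinomial counts are negatively associated. This property is preserved by negating all coordinates, by joining independent families, and by taking increasing functions of disjoint sets of coordinates. It implies that the joint distribution function is at most the product of the marginal ones \cite{JP}. Since $\Delta_k$ is the difference of the two counts in $(p_{k+1},p_k]$, we conclude that
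\[
\Prob(\la\le\ell)\le\Prob(Z_k\le y\text{ for all }k)+o(1)\le(1-\xi)^K+o(1)\to0 .\qedhere
\]
\end{proof}

\end{document}
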